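\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\RPD}{\textsf{\textbf{RPD}}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MAD}{\mathsf{MAD}}
\newcommand{\med}{\mathsf{med}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pn}{\widehat{P}_n}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
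\newcommand{\asto}{\xrightarrow[n\to\infty]{\text{a.s.}}}

\title{Projection depth for functional data:\\ The consistency threshold under vanishing regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample regularized projection depth in a Hilbert space is known to be consistent when its regularization level stays positive. We determine how fast the level $\beta_n$ may tend to zero with the sample size $n$. The answer is given by an effective dimension $N(\beta)$ that is defined without moments. We work in a nonparametric class containing Gaussian scale mixtures, log-concave laws and symmetric stable laws, and show that
(i) the sample depth is strongly consistent in relative error if $N(\beta_n)=o(n)$;
(ii) under halfspace symmetry this condition is necessary as well, and the convergence is uniform over the whole space;
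(iii) with or without symmetry, the sample depth collapses to zero if $N(\beta_n)/n\to\infty$; and
(iv) a sequence of levels works for the entire class exactly when $\liminf\sqrt n\,\beta_n>0$.
We also construct admissible levels from the data. Our basic finite-sample bound contains the consistency theorem of Bo\v{c}inec, Nagy and Yeon.
\end{abstract}

\noindent\textbf{Keywords:} functional data analysis; projection depth; regularization; effective dimension

\medskip
\noindent\textbf{MSC 2020:} 62G20; 62G35; 62R10

\section{Introduction}

A statistical depth orders the points of a sample space from the center of a distribution outwards. The projection depth \citep{Zuo2003} does so by looking for the one-dimensional view in which a point appears most extreme. In a function space there are too many such views, and the depth can vanish almost everywhere \citep{CC14}. Following the treatment of halfspace depth by \citet{YDL25}, \citet{BNY25} removed this defect by discarding the directions in which the data have little spread.

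Their construction is as follows. Let $X\sim P_X$ take values in a Hilbert space $\HH$ with unit sphere $\SS$. Write $m(v)=\med[\inner{X,v}]$ and $s(v)=\MAD[\inner{X,v}]$ for the median and the median absolute deviation of a projection. For a level $\beta>0$, put
\[
 \VV_\beta=\{v\in\SS: s(v)\ge\beta\},\qquad
 \Gamma_x(\beta)=\sup_{v\in\VV_\beta}\frac{\abs{\inner{x,v}-m(v)}}{s(v)},\qquad
 D_\beta(x;P_X)=\frac1{1+\Gamma_x(\beta)},
\]
with $\Gamma_x(\beta)=0$ if $\VV_\beta=\emptyset$. The function $D_\beta$ is the \emph{regularized projection depth} (\RPD{}). Its sample version $D_\beta(x;\Pn)$ uses the empirical distribution $\Pn$ of independent copies $X_1,\dots,X_n$ of $X$ everywhere, including in the direction set.

The consistency theorem of \citet[Theorem~7]{BNY25} concerns a fixed $\beta>0$. It assumes that $P_X$ has \emph{contiguous support}, meaning that every projection has connected support. It states that $D_\beta(\cdot;\Pn)$ converges to $D_\beta(\cdot;P_X)$ almost surely, uniformly on each bounded set $\mathcal F$ for which $\{\Gamma_x:x\in\mathcal F\}$ is equicontinuous at $\beta$. \citet[Theorem~3]{BNY26} extend this to an estimated level with a positive limit.

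Both papers observe that weak regularization helps to reveal the shape of curves, but neither says how small $\beta$ may be for a given $n$. Their proofs rest on weak compactness and on a positive lower bound for the denominators $s(v)$, so they give no admissible speed for $\beta\to0$. The notion of consistency needs attention too. As $\beta\downarrow0$ the depth of a typical Gaussian curve tends to zero, so the error should be measured relative to the depth.

We answer this question for the relative error. For elliptical data the answer reads as follows.

\begin{theorem}[Threshold for elliptical data]\label{thm:ell}
Let $X=\mu+RG$, where $G$ is a non-zero centered Gaussian element with covariance eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and $R>0$ is any random variable independent of $G$. Let $0<\beta_n\to0$. Then
\begin{equation}\label{eq:ratio}
 \sup_{x\in\HH}\abs{\frac{D_{\beta_n}(x;\Pn)}{D_{\beta_n}(x;P_X)}-1}\asto0
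\end{equation}
if and only if $\sum_{j}\min\{1,\sigma_j/\beta_n^2\}=o(n)$. If this condition fails, then convergence in probability fails already at the point $x=\mu$.
\end{theorem}

For Brownian motion, for example, the condition is $n\beta_n\to\infty$.

The closest earlier threshold comes from projection pursuit. For standard Gaussian data in $\R^d$, all empirical projections are close to normal if $d/n\to0$, and this fails if $d$ is proportional to $n$ \citep{DF84,BKN18}. The sum in Theorem~\ref{thm:ell} is comparable to the effective dimension of ridge regression \citep{Zhang05}, and a related tail sum governs random sections of ellipsoids \citep{HKNPU21}. Our general results require neither a covariance operator nor Gaussian structure.

Several ideas in the proofs are borrowed. We control halfspaces with a margin by a random projection followed by a Vapnik--Chervonenkis (VC) bound, a method from learning theory \citep{GHR02,AV06,KD20}. From \citet{BNY25} we take the weak continuity of $m$ and $s$, and the enclosure of the sample direction set between two population direction sets. Gaussian averaging and interpolation by dual vectors with random signs are standard devices.

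\subsection*{Contributions and structure of the paper}

Section~\ref{sec2} defines the class of distributions and the effective dimension, and evaluates the latter in examples. Section~\ref{sec3} proves consistency under vanishing regularization and then its converse; the main result is Theorem~\ref{thm:main}. Section~\ref{sec4} applies the theory to choosing the level from the data. All proofs are in the Appendix.

\subsection*{Notations}

The space $\HH$ is real, separable and infinite-dimensional. A non-unique median is taken to be the midpoint of the interval of medians. The sample versions of $m$, $s$ and $\VV_\beta$ are $\hm$, $\hs$ and $\widehat\VV_\beta$. We put $D_0(x;P_X)=\lim_{\beta\downarrow0}D_\beta(x;P_X)$, which is the classical projection depth taken over all directions with $s(v)>0$. The law $P_X$ is \emph{halfspace symmetric} about $\mu$ if $\pr(\inner{X-\mu,v}\ge0)\ge1/2$ for all $v$. Under contiguous support this gives $m(v)=\inner{\mu,v}$, and so $D_\beta(\mu;P_X)=1$. We write $f\asymp g$ if $f/g$ is bounded away from zero and infinity. The probability space is complete, and lower bounds on probabilities may be read as bounds on inner probabilities.

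\section{Effective dimension of the regularization}\label{sec2}

As $\beta\downarrow0$, directions of arbitrarily small spread enter the depth. We therefore need a form of contiguous support that is uniform over rescaled projections.

\begin{definition}
A law $P_X$ other than a point mass is \emph{uniformly contiguous} if there is a weakly compact set $\KK$ of atomless laws on $\R$ with connected supports such that each $\inner{X,v}$ is distributed as $a+bZ$, for some $a,b\in\R$ and some $Z$ with law in $\KK$.
\end{definition}

Such a law has contiguous support. The definition asks for no moments, densities or symmetry. In many examples there are, in addition, a positive semi-definite trace-class operator $\Sigma$ and constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:hilb}
 c_1\norm{\Sigma^{1/2}v}\le s(v)\le c_2\norm{\Sigma^{1/2}v}\quad\text{for all }v\in\HH.
\end{equation}

\begin{theorem}[Examples]\label{thm:ex}
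The following laws are uniformly contiguous, unless they are point masses:
\begin{enumerate}[label=\upshape(E\arabic*)]
\item\label{E1} the elliptical laws of Theorem~\ref{thm:ell};
\item\label{E2} log-concave laws;
\item\label{E3} the laws of $\mu+\sum_j\sqrt{\sigma_j}\,\xi_j\phi_j$, where $(\phi_j)$ is orthonormal, $\sum_j\sigma_j<\infty$, and the $\xi_j$ are i.i.d.\ and atomless, with connected support, mean zero and variance one;
\item\label{E4} symmetric $\alpha$-stable laws, $0<\alpha<2$.
\end{enumerate}
Condition~\eqref{eq:hilb} holds in \ref{E1} with the covariance operator of $G$, and in \ref{E2} and \ref{E3} with that of $X$.
\end{theorem}

\begin{definition}
The \emph{effective dimension} $N(\beta)$ of $P_X$ at level $\beta>0$ is the least integer $k\ge1$ for which some affine subspace $A$ of dimension at most $k$ satisfies
\begin{equation}\label{eq:N}
 \pr\bigl(\dist(X,A)\le\beta\sqrt k\bigr)\ge1/2 .
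\end{equation}
\end{definition}

\begin{theorem}[Properties of the effective dimension]\label{thm:N}\mbox{}
\begin{enumerate}[label=\upshape(N\arabic*)]
\item\label{N1} For every $P_X$, the function $N$ is finite and non-increasing, and $N(\beta)=o(\beta^{-2})$ as $\beta\downarrow0$.
\item\label{N2} If $P_X$ is uniformly contiguous and satisfies~\eqref{eq:hilb}, and $\Sigma$ has eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, then
$N(\beta)\asymp1+\sum_j\min\{1,\sigma_j/\beta^2\}$.
\item\label{N3} Let $X=\sum_jj^{-p}\xi_j\phi_j$, with $(\phi_j)$ orthonormal, $\xi_j$ i.i.d.\ standard symmetric $\alpha$-stable, $0<\alpha<2$ and $p>1/\alpha$. Then $N(\beta)\asymp\beta^{-1/(p+1/2-1/\alpha)}$ as $\beta\downarrow0$.
\end{enumerate}
\end{theorem}

The condition $N(\beta_n)=o(n)$ is now easy to read. In \ref{N2} it means $n^p\beta_n\to\infty$ if $\sigma_j\asymp j^{-2p}$, and $\log(1/\beta_n)=o(n)$ if $\sigma_j\asymp e^{-j}$. In \ref{N3} it means $n^{p+1/2-1/\alpha}\beta_n\to\infty$. Thus a common heavy-tailed factor $R$ does not affect the condition, whereas independent heavy-tailed scores do.

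\section{Theoretical properties}\label{sec3}

Subsection~\ref{sec3.1} shows that $N(\beta_n)=o(n)$ is sufficient for consistency. Subsection~\ref{sec3.2} describes what happens when it fails.

\subsection{Consistency of the sample \RPD{}}\label{sec3.1}

We first compare the sample depth with the population depth at two neighboring levels:
\begin{equation}\label{eq:S}
 (1-\varepsilon)\,D_{(1-\varepsilon)\beta}(x;P_X)\le D_\beta(x;\Pn)\le(1+\varepsilon)\,D_{(1+\varepsilon)\beta}(x;P_X)
 \quad\text{for all }x\in\HH .
\end{equation}

\begin{theorem}[Two-sided bounds]\label{thm:S}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}[label=\upshape(B\arabic*)]
\item\label{B1} Let $P_X$ have contiguous support and let $\beta_0>0$. There is $c>0$ such that for all large $n$, with probability at least $1-e^{-cn}$, the bounds~\eqref{eq:S} hold for all $\beta\ge\beta_0$.
\item\label{B2} Let $P_X$ be uniformly contiguous. There is $\delta>0$, depending only on $\varepsilon$ and $\KK$, such that for every $n$, with probability at least $1-e^{-\delta n}$, the bounds~\eqref{eq:S} hold for all $\beta$ with $N(\beta)\le\delta n$.
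\end{enumerate}
\end{theorem}

The bounds~\eqref{eq:S} imply
\[
 |D_\beta(x;\Pn)-D_\beta(x;P_X)|\le\varepsilon+\max_\pm\abs{\Gamma_x((1\pm\varepsilon)\beta)-\Gamma_x(\beta)}.
\]
Hence \ref{B1} and the Borel--Cantelli lemma recover \citet[Theorem~7]{BNY25}. Part~\ref{B2} lets the level vanish, and then no equicontinuity assumption is needed.

\begin{theorem}[Consistency under vanishing regularization]\label{thm:cons}
Let $P_X$ be uniformly contiguous. On a single event of probability one, the following hold for every sequence $0<\beta_n\to0$ with $N(\beta_n)=o(n)$.
\begin{enumerate}[label=\upshape(C\arabic*)]
\item\label{C1} For every $x\in\HH$, $D_{\beta_n}(x;\Pn)/D_{\beta_n}(x;P_X)\to1$. In particular, $D_{\beta_n}(x;\Pn)\to D_0(x;P_X)$.
\item\label{C2} If $P_X$ is halfspace symmetric about $\mu$, the ratio converges uniformly over $x\in\HH$, and any maximizers $\widehat\theta_n$ of $D_{\beta_n}(\cdot;\Pn)$ satisfy $\norm{\widehat\theta_n-\mu}\to0$.
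\end{enumerate}
\end{theorem}

Since the event does not depend on the sequence, the levels may be functions of the data.

\subsection{Sharpness of the threshold}\label{sec3.2}

\begin{theorem}[Exact consistency threshold]\label{thm:main}
Let $P_X$ be uniformly contiguous and halfspace symmetric about $\mu$, and let $0<\beta_n\to0$. The following are equivalent:
\begin{enumerate}[label=\upshape(T\arabic*)]
\item\label{T1} $N(\beta_n)=o(n)$;
\item\label{T2} the uniform almost sure convergence~\eqref{eq:ratio} holds;
\item\label{T3} $D_{\beta_n}(\mu;\Pn)\to1$ in probability.
\end{enumerate}
Moreover, for each $\delta>0$ there is $c>0$ such that
\begin{equation}\label{eq:lower}
 \pr\bigl(D_\beta(\mu;\Pn)\le1-c\bigr)\ge1/2
 \quad\text{whenever } n\ge1/c,\ \beta\le c\text{ and }N(\beta)>\delta n .
\end{equation}
\end{theorem}

So consistency in probability at the center alone forces almost sure consistency, in relative error, on all of $\HH$. To prove~\eqref{eq:lower}, we use a small fraction of the sample to tilt a fixed direction. Within that fraction, the observations on the positive side keep their projections, while nearly half of the others move across. This shifts the sample median. When $N(\beta)>\delta n$, the tilt can be made without leaving the sample direction set.

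Far beyond the threshold, the degeneracy that regularization removes from the population depth returns in the sample depth. This does not require symmetry.

\begin{theorem}[Degeneracy of the sample \RPD{}]\label{thm:deg}
Let $P_X$ be uniformly contiguous and $\varepsilon\in(0,1)$. There is $C$ such that for all $n\ge C$, $0<\beta\le1/C$ and $x\in\HH$,
\[
 \pr\Bigl(D_\beta(x;\Pn)\le C\sqrt{n/N(\beta)}\Bigr)\ge1-\varepsilon .
\]
\end{theorem}

At any point with $D_0(x;P_X)>0$, consistency therefore holds if $N(\beta_n)=o(n)$ and fails unless $N(\beta_n)=O(n)$. In the possibly skewed models \ref{E2} and \ref{E3}, $x=\E X$ is such a point. This follows from~\eqref{eq:hilb}, since a mean and a median differ by at most one standard deviation.

\begin{corollary}[Universal levels]\label{cor:univ}
Let $0<\beta_n\to0$. If $\liminf\sqrt n\,\beta_n>0$, then Theorem~\ref{thm:cons} applies to $(\beta_n)$ for every uniformly contiguous law. Otherwise there is a centered Gaussian law for which $D_{\beta_n}(0;\Pn)\to0$ in probability along a subsequence, although $D_{\beta_n}(0;P_X)=1$.
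\end{corollary}

\section{An application: Choosing the level from the data}\label{sec4}

The universal choice $\beta_n\asymp n^{-1/2}$ is much larger than necessary for smooth curves. A smaller admissible level can be computed by least squares. Take integers $k_n\to\infty$ with $k_n<n$ and $k_n=o(n)$. Let $\widehat A_n$ be the affine hull of $X_1,\dots,X_{k_n}$, let $\widehat r_n$ be the sample median of $\dist(X_i,\widehat A_n)$ over $k_n<i\le n$, and set
\[
 \widehat\beta_n=\widehat r_n/\sqrt{k_n}.
\]

\begin{theorem}[Data-driven level]\label{thm:data}
Let $P_X$ be uniformly contiguous and not concentrated on a finite-dimensional affine subspace.
\begin{enumerate}[label=\upshape(A\arabic*)]
\item\label{A1} Almost surely, $0<\widehat\beta_n\to0$ and $N(\widehat\beta_n)=O(k_n)$. Hence \ref{C1} and \ref{C2} hold with $\beta_n=\widehat\beta_n$.
\item\label{A2} If a deterministic sequence satisfies $N(\beta_n)=o(k_n)$, then $\widehat\beta_n/\beta_n\to0$ in probability.
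\end{enumerate}
\end{theorem}

Every such choice of $k_n$ is thus safe. Conversely, any deterministic sequence with $N(\beta_n)=o(n)$ is undercut by $\widehat\beta_n$ if $k_n/n$ tends to zero slowly enough.

\section{Conclusion}

The ratio $N(\beta_n)/n$ decides whether a weakly regularized projection depth is estimated consistently by its sample version. For uniformly contiguous laws with halfspace symmetry, the characterization is complete. For asymmetric laws we have not settled the regime $N(\beta_n)\asymp n$, and uniformity in $x$ is obtained only in the form~\eqref{eq:S}. All results concern the exact sample depth, and not its approximation by finitely many random directions.

\appendix

\section{Proofs for Section~\ref{sec2}}

The depth and $N$ are unchanged when the data and the argument are translated together. We use the following elementary facts.

If a real variable $U$ has connected support, then $U$ and $|U-\med[U]|$ have unique medians. Consequently, $\med$ and $\MAD$ are continuous under weak convergence to the law of $U$. Under contiguous support, $m$ and $s$ are therefore weakly sequentially continuous on $\HH$ \citep[Appendix~C]{BNY25}. An atomless law has positive MAD, so standardization is a continuous map on $\KK$. We may thus assume that $\KK$ is closed under reflection and that its members have median $0$ and MAD $1$. For a uniformly contiguous law, $s(v)=0$ only if $\inner{X,v}$ is a.s.\ constant. In particular, we can fix a vector $v_0$ with $s(v_0)=1$ and $m(v_0)\ge0$.

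Next, let $\Pi$ be the orthogonal projection onto a closed subspace, and let $Y$ be a random element. Suppose that $\pr(|\inner{Y,g}|>t)\le p$ whenever $g$ is a standard Gaussian vector, independent of $Y$, in a finite-dimensional subspace $F$ of the range of $\Pi$. Then
\begin{equation}\label{eq:G}
 \pr(\norm{\Pi Y}>2t)\le2p .
\end{equation}
Indeed, a standard normal variable exceeds $1/2$ in modulus with probability above $1/2$. This proves the bound for the projection onto $F$, and we let $F$ increase.

\begin{lemma}\label{lem:U}
Let $P_X$ be uniformly contiguous and $\eta\in(0,1)$. There are $T(\eta),L(\eta)\ge1$ and $\tau(\eta)\in(0,1]$, depending only on $\eta$ and $\KK$, such that:
\begin{enumerate}[label=\upshape(U\arabic*)]
\item\label{U1} $\pr(|\inner{X,v}-m(v)|>T(\eta)s(v))\le\eta$ for all $v\in\HH$;
\item\label{U2} $\pr(|\inner{X,v}-t|\le\tau(\eta)s(v))\le\eta$ for all $t\in\R$, provided $s(v)>0$;
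\item\label{U3} for every finite-dimensional affine subspace $A$ and every $r>0$,
\[
 \pr(\dist(X,A)\le r)\ge\eta\quad\Longrightarrow\quad\pr(\dist(X,A)>L(\eta)r)\le\eta .
\]
\end{enumerate}
Further, with $Q=T(0.01)/\tau(0.01)$,
\begin{equation}\label{eq:Q}
 s(u+v)\le Q\,(s(u)+s(v))\quad\text{for all }u,v\in\HH .
\end{equation}
\end{lemma}

\begin{proof}
Part~\ref{U1} is the tightness of $\KK$. If \ref{U2} failed, there would be $Z_j$ with laws in $\KK$ and numbers $t_j$ such that $\pr(|Z_j-t_j|\le1/j)>\eta$. The $t_j$ are bounded by tightness, so some limit law in $\KK$ would have an atom.

For~\eqref{eq:Q}, note that $\inner{X,u+v}$ lies within $T(0.01)(s(u)+s(v))$ of $m(u)+m(v)$ with probability at least $0.98$. By \ref{U2}, this radius is at least $\tau(0.01)s(u+v)$.

For \ref{U3}, translate so that $A$ is linear, and put $C=1+2T(\eta/4)/\tau(\eta/4)$. For $t>0$ and $v\in\HH$,
\begin{equation}\label{eq:scalar}
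 \pr(|\inner{X,v}|\le t)\ge\eta/2\quad\Longrightarrow\quad\pr(|\inner{X,v}|>Ct)\le\eta/4 .
\end{equation}
Indeed, the premise gives $\tau(\eta/4)s(v)\le t$ by \ref{U2} and $|m(v)|\le t+T(\eta/4)s(v)$ by \ref{U1}. Another use of \ref{U1} gives the conclusion.

Now let $g$ be standard Gaussian in a finite-dimensional subspace of $A^\perp$, and take $t=\sqrt8\,r/\eta$. By Chebyshev's inequality, the event $\{\dist(X,A)\le r,\ |\inner{X,g}|>t\}$ has probability at most $\eta^2/8$. Outside a set of $g$ of probability at most $\eta/4$, its conditional probability given $g$ is therefore at most $\eta/2$. For such $g$ the premise of~\eqref{eq:scalar} holds with $v=g$. Hence $\pr(|\inner{X,g}|>Ct)\le\eta/2$, and~\eqref{eq:G} proves \ref{U3} with $L(\eta)=2\sqrt8\,C/\eta$.
\end{proof}

From now on, $T$ and $\tau$ without an argument stand for $T(0.01)$ and $\tau(0.01)$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ex}}]
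In \ref{E1} and \ref{E4}, all projections are affine images of one atomless law with support $\R$. In \ref{E1}, $s(v)$ is a constant multiple of the standard deviation of $\inner{G,v}$.

In \ref{E2}, $\E\norm{X}^2<\infty$ and all projections are log-concave. Log-concave laws on $\R$ with mean zero and variance one have uniformly exponential tails, and log-concavity is preserved by weak limits; see \citet{Borell74} for these facts. These laws therefore form a compact set. Each has a density and is supported on an interval.

In \ref{E3}, let $\KK$ consist of the laws of $a_0Z_0+\sum_{j\ge1}a_j\xi_j$ with $\sum_{j\ge0}a_j^2=1$, where $Z_0$ is an independent standard normal variable. Each such sum has an atomless independent summand, so it is atomless. Its support is $\R$ if $a_0\ne0$. If $a_0=0$, the supports of the partial sums are increasing intervals containing $0$. The remainders are independent of the partial sums and tend to zero in probability, so the support is the closure of the union of these intervals.

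To see compactness, take a sequence of coefficient vectors $a^{(n)}$, rearranged so that $|a^{(n)}_1|\ge|a^{(n)}_2|\ge\cdots$. Then $|a^{(n)}_j|\le j^{-1/2}$. Pass to a subsequence along which $a_j^{(n)}\to a_j$ for each $j\ge1$, and let $J_n\to\infty$ so slowly that $\sum_{j=1}^{J_n}(a_j^{(n)}-a_j)^2\to0$. The terms with $1\le j\le J_n$ converge in $L^2$ to $\sum_{j\ge1}a_j\xi_j$. By Lindeberg's theorem, the sum of the other terms converges in law to a centered normal variable with variance $1-\sum_{j\ge1}a_j^2$. So the limit law is in $\KK$.

Finally, MAD is positive and continuous on these two compact sets of laws with variance one. This gives~\eqref{eq:hilb}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:N}}]
\ref{N1} Monotonicity is clear. For each $\varepsilon>0$, separability gives a finite-dimensional $A$ with $\pr(\dist(X,A)\le\varepsilon)\ge1/2$. Then $N(\beta)\le\max\{\dim A,\lceil\varepsilon^2/\beta^2\rceil\}$.

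\ref{N2} Put $\Theta_k=\sum_{j>k}\sigma_j$. First let $k$ be the number of eigenvalues above $\beta^2$, and let $E$ be the span of the corresponding eigenvectors. A standard Gaussian vector $g$ in a finite-dimensional subspace of $E^\perp$ satisfies $\E s(g)^2\le c_2^2\Theta_k$. Let $X'$ be an independent copy of $X$. Markov's inequality and \ref{U1} give
\[
 \pr\bigl(|\inner{X-X',g}|>8c_2T(1/32)\sqrt{\Theta_k}\bigr)\le\tfrac1{16}+\tfrac2{32}=\tfrac18 .
\]
By~\eqref{eq:G} and Fubini's theorem, some $x'$ satisfies $\pr(\dist(X,x'+E)>C\sqrt{\Theta_k})\le1/4$, where $C=16c_2T(1/32)$. Thus $N(\beta)\le1+k+C^2\Theta_k/\beta^2$, which is the upper bound.

For the lower bound, let $k=N(\beta)$, take $A$ as in~\eqref{eq:N}, and translate so that $A$ is linear. Let $(\psi_j)$ be an orthonormal basis of $A^\perp$. The sum $S=\sum_js(\psi_j)^2$ is finite, and $S\ge c_1^2\Theta_k$ by the variational characterization of eigenvalues. By \ref{U2}, the sum of $s(\psi_j)^2$ over those $j$ with $|\inner{X,\psi_j}|\le\tau(1/8)s(\psi_j)$ has mean at most $S/8$. With probability at least $3/4$ it is at most $S/2$, and then $\dist(X,A)^2\ge\tau(1/8)^2S/2$. This event meets the one in~\eqref{eq:N}, so $\Theta_k/\beta^2\le C'k$ for a constant $C'$. Hence
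$\sum_j\min\{1,\sigma_j/\beta^2\}\le k+\Theta_k/\beta^2\le(1+C')N(\beta)$.

\ref{N3} Since $\pr(|\xi_1|>t)\asymp t^{-\alpha}$ for $t\ge1$,
\[
 \pr\Bigl(\sum_{j>k}j^{-2p}\xi_j^2>r^2\Bigr)\le\sum_{j>k}\E\min\{1,j^{-2p}\xi_j^2/r^2\}\le Cr^{-\alpha}k^{1-p\alpha}.
\]
So~\eqref{eq:N} holds once $\beta\sqrt k$ exceeds a constant multiple of $k^{1/\alpha-p}$. This is the upper bound.

Conversely, let $k=N(\beta)$, take $A$ as in~\eqref{eq:N}, and let $\Pi$ project onto the orthogonal complement of the linear span of $A$. That span has dimension at most $2k$, so at least $4k$ indices $j\le8k$ satisfy $\norm{\Pi\phi_j}^2\ge1/2$. For a small $c>0$, with probability at least $1/2$, one of these indices has $|\xi_j|>ck^{1/\alpha}$. L\'evy's inequality states that $\pr(\sup_j\norm{Y_j}>t)\le2\pr(\norm{\sum_jY_j}>t)$ for a convergent series of independent symmetric elements \citep[Proposition~2.3]{LT91}. It gives $\pr(\norm{\Pi X}>c'k^{1/\alpha-p})\ge1/4$ for some $c'>0$. By \ref{U3}, however, $\pr(\norm{\Pi X}>L(1/5)\beta\sqrt k)\le1/5$. Hence $L(1/5)\beta\sqrt k\ge c'k^{1/\alpha-p}$, which is the lower bound.
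\end{proof}

\section{Proofs for Section~\ref{sec3.1}}

Write $s_\beta(v)=\max\{s(v),\beta\}$ and $W_v=\inner{X,v}-m(v)$. For $a\in(0,1)$, define
\begin{align*}
 \omega_\beta(a)=\tfrac12-\sup_{v\in\SS}\max\bigl\{&\pr(W_v\ge as_\beta(v)),\ \pr(|W_v|\ge s(v)+as_\beta(v)),\\
 &\pr(|W_v|\le s(v)-as_\beta(v))\bigr\}.
\end{align*}

\begin{lemma}\label{lem:omega}
Under contiguous support, $\omega_\beta(a)>0$ for each $\beta>0$. Under uniform contiguity, $\omega_\beta(a)$ has a positive lower bound depending only on $a$ and $\KK$.
\end{lemma}

\begin{proof}
For each $v\in\HH$ the three probabilities are below $1/2$, by uniqueness of the medians. Take a sequence $v_j$ approaching the supremum, and pass to a weakly convergent subsequence with limit $v$. Then $W_{v_j}\to W_v$ pointwise and $s(v_j)\to s(v)$. By Fatou's lemma, the upper limit of each probability is at most its value at $v$. This proves the first claim.

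Under uniform contiguity the probabilities vanish if $s(v)=0$. Otherwise they are at most $\pr(Z\ge a)$, $\pr(|Z|\ge1+a)$ and $\pr(|Z|\le1-a)$, for some $Z$ with law in $\KK$. These three functions are upper semicontinuous and below $1/2$ on the compact set $\KK$.
\end{proof}

The sampling error enters only through the quantity
\[
 \Delta_n(h)=\sup_{v\in\SS,\,t\in\R}\bigl[\Pn\{x:\inner{x,v}\ge t+h\}-P_X\{x:\inner{x,v}\ge t\}\bigr]\ge0,\qquad h>0 .
\]

\begin{lemma}\label{lem:margin}
Let $d\ge1$ be an integer, let $A$ be an affine subspace of dimension at most $d$, and put $q(x)=\min\{1,8\dist(x,A)^2/(dh^2)\}$. For any $P_X$ and $y>0$, with probability at least $1-e^{-ny^2/2}$,
\[
 \Delta_n(h)\le C_0\sqrt{d/n}+2\,\E q(X)+y,
\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Translate so that $A$ is linear. Let $\Pi$ project onto $A^\perp$, and let $(\psi_j)$ be an orthonormal basis of $A^\perp$. Take an array $g=(g_{lj})$ of independent standard normal variables, independent of the data. Set $G_l(x)=\sum_jg_{lj}\inner{x,\psi_j}$, with value zero if the series diverges. Define the jointly measurable map
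\[
 \Phi_g(x)=\bigl(x-\Pi x,\ d^{-1/2}G_1(x),\dots,d^{-1/2}G_d(x)\bigr)\in A\times\R^d .
\]
For fixed $x\in\HH$ and $v\in\SS$, the variable $\inner{\Phi_g(x),\Phi_g(v)}$ has mean $\inner{x,v}$ and variance at most $2\norm{\Pi x}^2/d$. By Chebyshev's inequality,
\[
 \mathbf 1\{\inner{x,v}\ge t+h\}-q(x)\le\pr_g\bigl(\inner{\Phi_g(x),\Phi_g(v)}\ge t+h/2\bigr)\le\mathbf 1\{\inner{x,v}\ge t\}+q(x).
\]
Integrate the first inequality against $\Pn$ and the second against $P_X$. This gives
\[
 \Delta_n(h)\le\Xi:=\E_g\sup_H\bigl|\Pn(\Phi_g^{-1}H)-P_X(\Phi_g^{-1}H)\bigr|+\frac1n\sum_{i=1}^nq(X_i)+\E q(X),
\]
where $H$ ranges over the closed halfspaces of $A\times\R^d$. These have VC dimension at most $2d+1$. For a class of VC dimension $V$, the expected uniform deviation is at most an absolute constant times $\sqrt{V/n}$ \citep[Theorem~8.3.23]{Ver18}. Thus $\E\Xi\le C_0\sqrt{d/n}+2\E q(X)$. Replacing one observation changes $\Xi$ by at most $2/n$, and the bounded differences inequality completes the proof.
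\end{proof}

\begin{lemma}\label{lem:det}
Let $\varepsilon\in(0,1)$, $a=\varepsilon/40$ and $b>0$. If $2\Delta_n(ab)<\omega_b(a)$, then~\eqref{eq:S} holds for all $\beta\ge b$.
\end{lemma}

\begin{proof}
Fix $v\in\SS$ and omit it from the notation. Each of the sets
\[
 \{W\ge2as_b\},\qquad\{W\le-2as_b\},\qquad\{|W|\ge s+2as_b\},\qquad\{|W|\le s-2as_b\}
\]
has empirical mass at most $1/2-\omega_b(a)+2\Delta_n(ab)<1/2$. For the first three, apply the definition of $\Delta_n$ to $\pm v$ and use $as_b\ge ab$. For the last, if it is non-empty, use also the identity $\mathbf 1\{|W|\le r\}=\mathbf 1\{W\ge-r\}+\mathbf 1\{W\le r\}-1$, valid for $r\ge0$.

It follows that $|\hm-m|\le2as_b$, and that the sample median of $|W|$ is within $2as_b$ of $s$. Recentering at $\hm$ changes each absolute deviation by at most $2as_b$. Hence $|\hs-s|\le4as_b$.

Let $\beta\ge b$. If $s<(1-4a)\beta$, then $s_b\le\beta$ and so $\hs<\beta$. If $s\ge(1+\varepsilon)\beta$, then $\hs\ge(1-4a)s\ge\beta$. Therefore
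\[
 \VV_{(1+\varepsilon)\beta}\subseteq\widehat\VV_\beta\subseteq\VV_{(1-4a)\beta}\subseteq\VV_{(1-\varepsilon)\beta}.
\]
On $\widehat\VV_\beta$ we have $s_b\le2s$, so for every $x$,
\[
 1-\varepsilon\le\frac{1-8a}{1+12a}\le\frac{\hs/(\hs+|\inner{x,v}-\hm|)}{s/(s+|\inner{x,v}-m|)}\le\frac{1+8a}{1-12a}\le1+\varepsilon .
\]
Taking infima over the nested direction sets gives~\eqref{eq:S}. Empty sets cause no difficulty, since they correspond to depth one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:S}}]
Put $a=\varepsilon/40$.

\ref{B1} Let $\omega=\omega_{\beta_0}(a)$. Apply Lemma~\ref{lem:margin} with $A=\{0\}$, $h=a\beta_0$, $y=\omega/4$, and a fixed $d$ so large that $2\E q(X)\le\omega/10$. For large $n$ we obtain $\Delta_n(a\beta_0)\le0.45\,\omega$ with probability at least $1-e^{-n\omega^2/32}$. Lemma~\ref{lem:det} now applies.

\ref{B2} Let $\omega$ be the uniform lower bound of Lemma~\ref{lem:omega}. Put $\eta=\omega/40$ and $M=\lceil8L(\eta)^2/(a^2\eta)\rceil$. Choose $0<\delta\le\omega^2/32$ with $C_0\sqrt{M\delta}\le\omega/10$.

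Suppose that $k=N(b)\le\delta n$, and take $A$ from~\eqref{eq:N} at level $b$. By \ref{U3}, $\pr(\dist(X,A)>L(\eta)b\sqrt k)\le\eta$. With $d=Mk$ and $h=ab$, this gives $\E q(X)\le2\eta$. By Lemma~\ref{lem:margin} with $y=\omega/4$, we have $\Delta_n(ab)\le0.45\,\omega$ with probability at least $1-e^{-\delta n}$. So, with at least this probability, \eqref{eq:S} holds for all $\beta\ge b$. The latter events shrink as $b$ decreases. Continuity from above extends the bound to the whole half-line $\{\beta:N(\beta)\le\delta n\}$.
\end{proof}

The next lemma takes the place of the equicontinuity assumption.

\begin{lemma}\label{lem:stab}
Let $P_X$ be uniformly contiguous, let $0<\beta'<\beta$, and suppose that $t=\beta'/\beta-2Q\norm{v_0}\beta'$ is positive. Then for all $x\in\HH$,
\[
 1\le\frac{D_\beta(x;P_X)}{D_{\beta'}(x;P_X)}\le\frac{1+C_1D_\beta(x;P_X)}{t},
\]
where $C_1=2T$ in general and $C_1=0$ under halfspace symmetry.
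\end{lemma}

\begin{proof}
By homogeneity,
$\Gamma_x(\beta)=\sup\{|\inner{x,v}-m(v)|:s(v)=1,\ \norm v\le1/\beta\}$.
Take $v$ with $s(v)=1$ and $\norm v\le1/\beta'$. The continuous function $r\mapsto s(tv+rv_0)$ equals $t<1$ at zero. By~\eqref{eq:Q}, it is at least $2-t>1$ at $r=\pm2Q$. Hence there are $-2Q<r_-<0<r_+<2Q$ such that $w_\pm=tv+r_\pm v_0$ satisfy $s(w_\pm)=1$. Moreover, $\norm{w_\pm}\le t/\beta'+2Q\norm{v_0}=1/\beta$.

Write $tv=\lambda w_++(1-\lambda)w_-$ with $\lambda\in(0,1)$. The expression
\[
 t\bigl(\inner{x,v}-m(v)\bigr)-\lambda\bigl(\inner{x,w_+}-m(w_+)\bigr)-(1-\lambda)\bigl(\inner{x,w_-}-m(w_-)\bigr)
\]
does not depend on $x$. Under symmetry it vanishes at $x=\mu$. In general, \ref{U1} provides a point at which all three deviations have modulus at most $T$. In both cases the expression has modulus at most $C_1$. Thus $t\,\Gamma_x(\beta')\le\Gamma_x(\beta)+C_1$, which gives the upper bound. The lower bound holds because $\VV_\beta\subseteq\VV_{\beta'}$.
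\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cons}}]
By the Borel--Cantelli lemma, on an event of probability one the conclusion of \ref{B2} holds eventually for each rational $\varepsilon\in(0,1)$. Work on this event and put
$\rho_n(x)=D_{(1+\varepsilon)\beta_n}(x;P_X)/D_{(1-\varepsilon)\beta_n}(x;P_X)$.
For large $n$ and all $x$,
\[
 \frac{1-\varepsilon}{\rho_n(x)}\le\frac{D_{\beta_n}(x;\Pn)}{D_{\beta_n}(x;P_X)}\le(1+\varepsilon)\rho_n(x).
\]
If $D_0(x;P_X)>0$, then $\rho_n(x)\to1$. If $D_0(x;P_X)=0$, Lemma~\ref{lem:stab} gives $\limsup_n\rho_n(x)\le(1+\varepsilon)/(1-\varepsilon)$. Under symmetry it gives the same bound for $\limsup_n\sup_x\rho_n(x)$. Letting $\varepsilon\downarrow0$ proves the claims about the ratio.

Under symmetry, $D_{\beta_n}(\widehat\theta_n;\Pn)\ge D_{\beta_n}(\mu;\Pn)\to1$. Uniform convergence then yields $\Gamma_{\widehat\theta_n}(\beta_n)\to0$. Choose $r>0$ such that $1/2\le s(v)\le2$ whenever $\norm{v-v_0}\le r$. For large $n$, all these $v$ satisfy $v/\norm v\in\VV_{\beta_n}$. Hence
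\[
 r\norm{\widehat\theta_n-\mu}\le\sup_{\norm{v-v_0}\le r}|\inner{\widehat\theta_n-\mu,v}|\le2\Gamma_{\widehat\theta_n}(\beta_n)\to0 .\qedhere
\]
\end{proof}

\section{Proofs for Sections~1 and~\ref{sec3.2}}

We use two facts about a finite real sample. If a closed interval of length $\ell$ contains more than half of the points, then it contains the median and the MAD is at most $\ell$. If every closed interval of length $2\ell$ contains fewer than half of the points, then the MAD is at least $\ell$.

\begin{lemma}\label{lem:interp}
Let $P_X$ be uniformly contiguous, let $1\le k\le K<N(\beta)$ be integers, and let $\eta\in(0,1/2)$. There is a set $I_0\subseteq\{1,\dots,k\}$, determined by $X_1,\dots,X_k$, such that $\pr(|I_0|\ge0.96k)\ge1-25\eta$ and the following holds. For each $I\subseteq I_0$ there is $z\in\HH$, a measurable function of $I,X_1,\dots,X_k$, with
\[
 \beta\norm z\le L(\eta)\sqrt{k/K},\qquad\inner{X_i,z}=\pm1\quad(i\in I),\qquad\inner{X_i,z}=0\quad(i\le k,\ i\notin I),
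\]
and the value $+1$ occurs for at least half of the indices in $I$.
\end{lemma}

\begin{proof}
Put $r=\beta\sqrt K/L(\eta)$. As $K<N(\beta)$, every linear subspace $E$ of dimension at most $K$ has $\pr(\dist(X,E)>\beta\sqrt K)>1/2$. By \ref{U3}, $\pr(\dist(X,E)\le r)<\eta$.

Let $X_i^\perp$ be the component of $X_i$ orthogonal to the span of $\{X_j:j\le k,\ j\ne i\}$, and let $I_0=\{i\le k:\norm{X_i^\perp}>r\}$. By independence, $\pr(i\notin I_0)\le\eta$. Markov's inequality gives the bound on $|I_0|$.

For signs $\epsilon_i$, the vector $z=\sum_{i\in I}\epsilon_iX_i^\perp/\norm{X_i^\perp}^2$ satisfies $\inner{X_i,z}=\epsilon_i$ on $I$, and $\inner{X_i,z}=0$ for the other $i\le k$. The average of $\norm z^2$ over all choices of signs is at most $k/r^2$. Take the first choice, in a fixed order, with $\norm z^2\le k/r^2$, and reverse all signs if necessary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
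Theorem~\ref{thm:cons} shows that \ref{T1} implies \ref{T2}, and \ref{T2} clearly implies \ref{T3}. If \ref{T1} fails, then~\eqref{eq:lower}, applied along a subsequence, rules out \ref{T3}. It remains to prove~\eqref{eq:lower}.

Translate so that $\mu=0$; then $m\equiv0$. Set $\Lambda=6Q^2/\tau$, $K=\lfloor\delta n\rfloor$ and $k=\lceil\kappa n\rceil$. Here $\kappa\in(0,0.1)$ is fixed and so small that, for large $n$,
\begin{equation}\label{eq:kappa}
 2TL(0.01)\sqrt{k/K}\le1/(2Q\Lambda).
\end{equation}
In particular, $k\le K<N(\beta)$. Assume that $\beta\norm{v_0}\le Q/\Lambda$. All $o(1)$ terms below are uniform in $\beta$.

\medskip\noindent\emph{Step 1: Construction of a direction.}
We show that, with probability at least $3/4-o(1)$, there is a vector $w$, depending only on $X_1,\dots,X_k$, such that
\begin{equation}\label{eq:w}
 \frac1{2Q}\le s(w)\le3Q^2,\qquad\beta\norm w\le\frac{3Q}\Lambda,\qquad\#\{i\le k:\inner{X_i,w}\ge\tau\}\ge0.6k .
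\end{equation}
Let $B=\{i\le k:\inner{X_i,v_0}>0\}$ and $B'=\{1,\dots,k\}\setminus B$. Call $i$ \emph{typical} if $\tau<|\inner{X_i,v_0}|\le T$. An index belongs to $B$ with probability $1/2$, and it is typical with probability at least $0.98$. So, with probability $1-o(1)$, each of $B$ and $B'$ contains at least $0.47k$ typical indices. With probability at least $3/4$, the set $I_0$ of Lemma~\ref{lem:interp} for $\eta=0.01$ has at least $0.96k$ elements. The counts below refer to the intersection of these two events.

Let $F=\{X_i:i\in B\}^\perp$. Every $w\in v_0+F$ satisfies $\inner{X_i,w}\ge\tau$ for all typical $i\in B$. It therefore suffices to gain another $0.13k$ indices from $B'$. We distinguish two cases.

\smallskip\noindent\emph{Case 1: some $u\in F$ satisfies $s(u)>\Lambda\beta\norm u$.}
Project a fixed dense sequence of $\HH$ onto $F$. As $s$ is continuous, Case~1 occurs exactly when one of the projections satisfies the inequality. Let $u$ be the first such projection, scaled so that $s(u)=1$. Both the case and $u$ are then measurable functions of $(B,(X_i)_{i\in B})$.

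Given $(B,(X_i)_{i\in B})$, the $X_i$ with $i\in B'$ are independent, and their common law is at most $2P_X$. By \ref{U2}, each has $|\inner{X_i,u}|\le\tau$ with conditional probability at most $0.02$. By Hoeffding's inequality, outside an event of probability $o(1)$ this happens for at most $0.03k$ of them. After replacing $u$ by $-u$ if necessary, at least $0.22k$ typical indices in $B'$ have $\inner{X_i,u}>\tau$.

Put $w=v_0+2Qu$. For these indices, $\inner{X_i,w}\ge-T+2Q\tau=T\ge\tau$. By~\eqref{eq:Q}, we have $s(w)\le Q(1+2Q)\le3Q^2$ and $2Q\le Q(s(w)+1)$, so $s(w)\ge1$. Finally, $\beta\norm w\le Q/\Lambda+2Q/\Lambda$. This proves~\eqref{eq:w}.

\smallskip\noindent\emph{Case 2: $s(u)\le\Lambda\beta\norm u$ for all $u\in F$.}
Let $I$ be the set of typical indices in $B'\cap I_0$, so that $|I|\ge0.43k$. Take $z$ from Lemma~\ref{lem:interp}. Since $I\cap B=\emptyset$, we have $z\in F$. By~\eqref{eq:kappa}, $\beta\norm{2Tz}\le1/(2Q\Lambda)$, and therefore $s(2Tz)\le1/(2Q)$.

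Put $w=v_0+2Tz$. At least $0.21k$ indices in $I$ satisfy $\inner{X_i,w}\ge-T+2T\ge\tau$. By~\eqref{eq:Q}, $s(w)\le Q+1/2$ and $1\le Qs(w)+1/2$. Also $\beta\norm w\le Q/\Lambda+1/(2Q\Lambda)$. Again~\eqref{eq:w} holds.

\medskip\noindent\emph{Step 2: The full sample in the direction $w$.}
By \ref{U2}, there is $\gamma\in(0,\tau]$ such that $\pr(|\inner{X,v}|\le\gamma)\le\kappa/20$ whenever $s(v)\ge1/(2Q)$. Condition on $X_1,\dots,X_k$ and assume~\eqref{eq:w}. The variables $\inner{X_i,w}$, $i>k$, are then i.i.d. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability $1-o(1)$ the frequency of every interval among them is within $\kappa/40$ of its probability.

On this event, the number of $i\le n$ with $\inner{X_i,w}\ge\gamma$ is at least
\[
 0.6k+(n-k)\Bigl(\frac12-\frac{3\kappa}{40}\Bigr)\ge\frac n2+\frac k{10}-\frac{3\kappa n}{40}>\frac n2 .
\]
Hence $\hm(w)\ge\gamma$. By \ref{U2}, a closed interval of length $2\tau s(w)$ contains a fraction at most $k/n+0.02<1/2$ of all $n$ projections. By \ref{U1}, the interval $[-Ts(w),Ts(w)]$ contains a fraction at least $0.98(1-k/n)>1/2$. Therefore
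\[
 \beta\norm w\le\frac{3Q}\Lambda=\frac\tau{2Q}\le\tau s(w)\le\hs(w)\le2Ts(w)\le6TQ^2 .
\]
So $w/\norm w\in\widehat\VV_\beta$, and $D_\beta(0;\Pn)\le(1+\gamma/(6TQ^2))^{-1}$ with probability at least $3/4-o(1)$. This proves~\eqref{eq:lower} for a sufficiently small $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ell}}]
The law is symmetric about $\mu$. Combine Theorem~\ref{thm:ex}, part~\ref{N2} of Theorem~\ref{thm:N}, and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:deg}}]
Translate so that $x=0$, and choose the sign of $v_0$ so that $m(v_0)\ge0$. Neither $\norm{v_0}$ nor the constants of Lemma~\ref{lem:U} change. Assume $\beta\norm{v_0}\le\tau/2$. We may also assume $N(\beta)>n$, since otherwise the claim holds with any $C\ge1$.

Apply Lemma~\ref{lem:interp} with $k=n$, $K=N(\beta)-1$ and $\eta=\varepsilon/50$. Let $z_1$ correspond to $I_0$, and let $z_2$ correspond to $\{i\in I_0:\inner{X_i,z_1}=-1\}$. Then $z=z_1+2z_2$ satisfies $\inner{X_i,z}=1$ for at least three quarters of the indices in $I_0$. With probability at least $1-\varepsilon/2$, these make up a set $J$ with $|J|\ge0.72n$. Moreover,
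\[
 \beta\norm z\le\zeta:=3L(\eta)\sqrt{n/K}.
\]

Put $Y_i=\inner{X_i,v_0}$. By \ref{U1}, \ref{U2} and the Dvoretzky--Kiefer--Wolfowitz inequality, the following holds for large $n$ with probability at least $1-\varepsilon/2$. Every closed interval of length $2\tau$ contains at most $0.02n$ of the $Y_i$, and at most $0.02n$ of them satisfy $|Y_i-m(v_0)|>T$.

Set $t=2\zeta/\tau$ and $w=z+tv_0$, so that $\inner{X_i,w}=1+tY_i$ for $i\in J$. A closed interval of length $2\tau t$ contains at most $0.02n+0.28n$ of the projections onto $w$. Thus
\[
 \hs(w)\ge\tau t=2\zeta\ge\beta\norm z+t\beta\norm{v_0}\ge\beta\norm w,
\]
and $w/\norm w\in\widehat\VV_\beta$. The interval with center $1+tm(v_0)$ and radius $tT$ contains at least $0.7n$ projections. Hence $\hm(w)\ge1-tT$ and $\hs(w)\le2tT$. It follows that
\[
 D_\beta(0;\Pn)\le\frac{2tT}{2tT+|\hm(w)|}\le2tT=12QL(\eta)\sqrt{n/K}.
\]
Since $K\ge N(\beta)/2$, the proof is complete.
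\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:univ}}]
The first claim follows from \ref{N1}. For the second, choose $n_1<n_2<\cdots$ with $n_j\beta_{n_j}^2\le2^{-j}$. Form a diagonal operator whose $j$th block consists of $jn_j$ entries equal to $\beta_{n_j}^2$. Its trace is at most $\sum_jj2^{-j}$, so it is the covariance operator of a centered Gaussian law. By \ref{N2}, $N(\beta_{n_j})/n_j\to\infty$. Now apply Theorem~\ref{thm:deg}.
\end{proof}

\section{Proofs for Section~\ref{sec4}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:data}}]
\ref{A1} Letting $r\downarrow0$ and then $\eta\downarrow0$ in \ref{U3} shows that a finite-dimensional affine subspace of positive mass has mass one. So all such subspaces are null, and $\widehat r_n>0$ a.s. Choose $M$ with $\pr(\norm X\le M)>1/2$. By the strong law of large numbers, eventually $\widehat r_n\le M+\norm{X_1}$. Hence $\widehat\beta_n\to0$.

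Apply the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on $X_1,\dots,X_{k_n}$, and then the Borel--Cantelli lemma. Almost surely, $P_X\{x:\dist(x,\widehat A_n)\le\widehat r_n\}\ge1/3$ for large $n$. By \ref{U3}, mass at least $2/3$ then lies within $L(1/3)\widehat\beta_n\sqrt{k_n}$ of $\widehat A_n$. Thus $N(\widehat\beta_n)\le\lceil L(1/3)^2k_n\rceil$.

\ref{A2} Fix $\eta\in(0,1/2)$. Let $k=N(\beta_n)$, take $A$ from~\eqref{eq:N}, and put $r=L(\eta)\beta_n\sqrt k$. Then $\pr(\dist(X,A)>r)\le\eta$. Among $X_1,\dots,X_{k_n+1}$, consider the points that lie within $r$ of $A$ but farther than $2r$ from the affine hull of the other $k_n$ points. Let $I$ be their index set and $\ell=|I|$. We claim that $\ell\le2k+2$.

For $i\in I$ there is an affine function $f_i$ with gradient $u_i$ such that $\norm{u_i}\le1/(2r)$ and $f_i(X_j)=\mathbf 1\{i=j\}$. Write $X_j=Y_j+Z_j$, where $Y_j$ is the nearest point of $A$. The $\ell\times\ell$ identity matrix is then the sum
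\[
 \bigl(f_i(Y_j)\bigr)_{i,j\in I}+\bigl(\inner{u_i,Z_j}\bigr)_{i,j\in I}.
\]
The first matrix has rank at most $k+1$. The second acts as the identity on the kernel of the first, so its nuclear norm is at least $\ell-k-1$. That norm is also at most $(\sum_{i\in I}\norm{u_i}^2)^{1/2}(\sum_{j\in I}\norm{Z_j}^2)^{1/2}\le\ell/2$. This proves the claim.

By exchangeability,
\[
 \pr\bigl(\dist(X_{k_n+1},\widehat A_n)>2r\bigr)\le\eta+\frac{2k+2}{k_n+1}=\eta+o(1).
\]
If $\widehat r_n>2r$, then at least half of the distances defining $\widehat r_n$ exceed $2r$. By Markov's inequality, this has probability at most $2\eta+o(1)$. Outside that event, $\widehat\beta_n/\beta_n\le2L(\eta)\sqrt{k/k_n}\to0$. As $\eta$ is arbitrary, \ref{A2} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arriaga and Vempala(2006)]{AV06}
Arriaga, R.I., Vempala, S., 2006. An algorithmic theory of learning: Robust concepts and random projection. Mach. Learn. 63, 161--182.

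\bibitem[Bickel et~al.(2018)]{BKN18}
Bickel, P.J., Kur, G., Nadler, B., 2018. Projection pursuit in high dimensions. Proc. Natl. Acad. Sci. USA 115, 9151--9156.

\bibitem[Bo\v{c}inec et~al.(2025)]{BNY25}
Bo\v{c}inec, F., Nagy, S., Yeon, H., 2025. Projection depth for functional data: Theoretical properties. arXiv:2512.20452.

\bibitem[Bo\v{c}inec et~al.(2026)]{BNY26}
Bo\v{c}inec, F., Nagy, S., Yeon, H., 2026. Projection depth for functional data: Practical issues, computation and applications. arXiv:2602.22877.

\bibitem[Borell(1974)]{Borell74}
Borell, C., 1974. Convex measures on locally convex spaces. Ark. Mat. 12, 239--252.

\bibitem[Chakraborty and Chaudhuri(2014)]{CC14}
Chakraborty, A., Chaudhuri, P., 2014. On data depth in infinite dimensional spaces. Ann. Inst. Statist. Math. 66, 303--324.

\bibitem[Diaconis and Freedman(1984)]{DF84}
Diaconis, P., Freedman, D., 1984. Asymptotics of graphical projection pursuit. Ann. Statist. 12, 793--815.

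\bibitem[Garg et~al.(2002)]{GHR02}
Garg, A., Har-Peled, S., Roth, D., 2002. On generalization bounds, projection profile, and margin distribution. In: Proceedings of the International Conference on Machine Learning.

\bibitem[Hinrichs et~al.(2021)]{HKNPU21}
Hinrichs, A., Krieg, D., Novak, E., Prochno, J., Ullrich, M., 2021. Random sections of ellipsoids and the power of random information. Trans. Amer. Math. Soc. 374, 8691--8713.

\bibitem[Kab\'an and Durrant(2020)]{KD20}
Kab\'an, A., Durrant, R.J., 2020. Structure from randomness in halfspace learning with the zero-one loss. J. Artificial Intelligence Res. 69, 733--764.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

\bibitem[Vershynin(2018)]{Ver18}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press, Cambridge.

\bibitem[Yeon et~al.(2025)]{YDL25}
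Yeon, H., Dai, X., L\'opez-Pintado, S., 2025. Regularized halfspace depth for functional data. J. R. Stat. Soc. Ser. B 87, 1553--1575.

\bibitem[Zhang(2005)]{Zhang05}
Zhang, T., 2005. Learning bounds for kernel regression using effective data dimensionality. Neural Comput. 17, 2077--2098.

\bibitem[Zuo(2003)]{Zuo2003}
Zuo, Y., 2003. Projection-based depth functions and associated medians. Ann. Statist. 31, 1460--1490.

\end{thebibliography}
\end{document}
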